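\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\expec}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PM}{\mathscr{P}_M}

\begin{document}

\title{Jamming in Fixed-Rate Wireless Systems with Delayed Feedback: Outage Probability and Outage Exponent under Average Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-rate transmission with a secret codebook over a fast (i.i.d.) fading Gaussian channel, when both the transmitter and a jammer obey long-term average power constraints. Without output feedback, the probability of outage is positive at every rate. We let the transmitter see the channel output with a delay of $D$ symbols in a frame of $n$ symbols, and we optimize over all codes. The probability of outage tends to zero if and only if $D=o(n)$ and the rate does not exceed the ergodic saddle-point capacity. For $D=o(n)$ we find its limit at every rate, both against a blind jammer and against a jammer that hears past transmissions. These limits can be approached with a bounded number of feedback bits per frame, sent over a link that is itself jammed. Our main result concerns rates below capacity. When $D\to\infty$ and $n/D\to\infty$, the probability of outage against either jammer is $\exp\{-(n/D)(\cE^*+o(1))\}$, and we give a single-letter formula for $\cE^*$ at all such rates. The converse holds for bounded delays as well. In particular, with instantaneous noiseless feedback the best decay is exponential in $n$, so the doubly exponential decay of the unjammed channel is lost.
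\end{abstract}

\noindent {\bf \underline{Keywords:}} Fast fading channels, fixed rate, jamming, feedback, outage probability, error exponent, power control.

\section{Introduction.}

A jammer whose power is limited only on average can remain silent over most frames and overwhelm the others. Hughes and Narayan \cite{hughes} showed that this makes reliable communication impossible at every positive rate, even with a secret codebook. When the transmitter is also limited on average, the best error probability is the value of a game of the type introduced by Bell and Cover \cite{bell}. Under peak constraints, by contrast, there is a positive capacity, which in fast fading is the saddle value of a mutual information game \cite{ulukus,kosut}.

Amariucai and Wei \cite{aw} carried the average power game over to fast fading. They computed three values: a maximin value, for a transmitter that knows the jammer's power in advance; a minimax value, for a jammer that knows the transmitter's power in advance; and an equilibrium of mixed strategies, for players that know neither. They argued that a practical jammer may listen to the channel. They also asked what feedback is worth, and found that feeding back channel state information (CSI) gains very little.

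Two questions remain. A receiver can report the interference as well as the fading, so how much of the outage can feedback remove? And what is the value of the game when the players learn about each other causally, during the frame? Causality matters because the jammer can raise its power after every measurement.

Earlier work on feedback treats either no jammer or a different kind of jammer. Without a jammer, the Schalkwijk--Kailath scheme \cite{sk} has a doubly exponential error probability, and an expected power constraint permits far faster decay \cite{gallager}. The corresponding $\epsilon$-capacity is studied in \cite{truong}. Houri, Merhav and Sabag \cite{houri} recently found the feedback capacity of deterministic codes against noise with a hard energy limit. Eswaran et al. \cite{eswaran} showed that zero-rate feedback suffices to adapt the \emph{rate} to an unknown state sequence.

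The closest result is due to Lomnitz and Feder \cite{lomnitz}. They added secret signs to the Schalkwijk--Kailath scheme and showed that, at a fixed rate, its power follows the power of an arbitrary noise sequence fixed in advance. This essentially shows that zero outage is achievable below capacity in one case of our model: no fading, a blind jammer, and instantaneous noiseless feedback. The principle of spending in response to the adversary's spending also appears in \cite{king}. We know of no earlier determination of the outage probability against a listening jammer, or of the outage exponent, under average constraints on both players.

We assume a secret key, i.i.d. fading of finite mean that is known to the receiver, and any causal CSI common to the transmitter and the jammer. Feedback is delayed by $D$ symbols, so that a frame of length $n$ contains $n/D$ round trips. Our contributions are the following.

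\begin{itemize}
\item For $D=o(n)$ we find the limiting probability of outage at every rate (Theorem \ref{thm_value}). Against a blind jammer it is the maximin value of \cite{aw}. Against a listening jammer it is a fourth value, in general different from the three in \cite{aw}.

\item Both values can be approached with a number of feedback bits independent of $n$, over a jammed return link of vanishing power (Corollary \ref{cor_link}).

\item Outage can be eliminated exactly when $D=o(n)$ and the rate is at most the ergodic saddle-point capacity (Corollary \ref{cor_iff}).

\item At every rate below capacity we find the exact outage exponent per round trip, as $D\to\infty$ and $n/D\to\infty$ (Theorem \ref{thm_exp}). The optimal jammer multiplies its power by a constant after each round trip and quits at random. The optimal transmitter sends faster at the beginning of the frame than at the end.
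\end{itemize}

For a fixed delay, such as $D=1$, we prove that the decay is exponential in $n$, but we do not determine the exact exponent.

Section \ref{sec_game} formulates the game. Section \ref{sec_value} derives the probability of outage, and Section \ref{sec_exp} its exponent. Section \ref{sec_concl} concludes. The longer proofs are in the appendices.

\section{The Jamming Game with Feedback.}\label{sec_game}

Fix $R,\cP,\cJ,\sigma^2>0$. Logarithms are natural and $[z]_+=\max\{z,0\}$. The channel is
\[
Y_i=H_iX_i+S_i+Z_i,\qquad i=1,\dots,n,
\]
where $S_i$ is the jamming signal and the $Z_i$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$. The pairs $(H_i,T_i)$ are i.i.d. and independent of the noise. We write $h=|H|^2$ and assume that $h>0$ and $\expec h<\infty$. The transmitter and the jammer learn $T_i$ just before slot $i$. Thus $T=H$ is full CSI, and a constant $T$ means CSI at the receiver only.

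An \emph{$(n,D)$ code} has a message $M$, uniform on $\lceil e^{nR}\rceil$ values, and a key $\Omega$ hidden from the jammer. The input $X_i$ is a function of $(M,\Omega,T^i,H^{i-D},Y^{i-D})$. The decoder observes $(\Omega,T^n,H^n,Y^n)$. The jammer knows the code and belongs to one of two classes:
\begin{itemize}
\item a \emph{blind} jammer chooses $S_i$ from $T^i$ and private randomness;
\item a \emph{sensing} jammer may also use $(X^{i-1},H^{i-1},Y^{i-1})$.
\end{itemize}
Of these additional observations, our converse for sensing jammers uses only $X^{i-1}$.

A code and a jammer determine an error probability $P_e$ and average powers
\[
\bar P=\frac1n\sum_i\expec|X_i|^2,\qquad \bar J=\frac1n\sum_i\expec|S_i|^2 .
\]
A code is \emph{admissible} for a class if $\bar P\le\cP$ for every jammer of the class with $\bar J\le\cJ$. Its \emph{probability of outage} is the supremum of $P_e$ over these jammers. The infimum over admissible codes is denoted by $P^{b}_{out}(n,D)$ for blind jammers and by $P^{s}_{out}(n,D)$ for sensing jammers. Clearly $P^b_{out}\le P^s_{out}$, and both are nondecreasing in $D$.

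If the jammer picks one of two strategies at random, then $(\bar P,\bar J,P_e)$ is the corresponding convex combination. Consider an admissible code with probability of outage $\epsilon$. Mixing with silence shows that every jammer of the class with $\bar J<\infty$ satisfies
\begin{equation}\label{mix}
\bar P\le(1+\bar J/\cJ)\cP,\qquad P_e\le(1+\bar J/\cJ)\epsilon .
\end{equation}

Define
\[
c_t(x)=\expec[\log(1+hx)\mid T=t],\qquad c(x)=\expec\, c_T(x),\qquad \mu=c^{-1}(R).
\]
The function $c_t$ is strictly increasing, strictly concave and unbounded. Also $xc_t'(x)=\expec[hx/(1+hx)\mid T=t]$ is strictly increasing and less than $1$. Hence, for $x>0$,
\begin{equation}\label{logconvex}
z\mapsto c_t(xe^{-z})\ \textrm{is strictly convex, with slope in }(-1,0).
\end{equation}
The same holds for averages of the $c_t$.

For power allocations $P(t),J(t)\ge0$, the ergodic capacity is
\[
C(P,J)=\expec\, c_T\!\left(\frac{P(T)}{\sigma^2+J(T)}\right).
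\]
The required transmitter power of \cite[Problem 1]{aw} is
\[
\PM(j)=\sup_{\expec J(T)\le j}\ \inf\{\expec P(T):C(P,J)\ge R\}.
\]
The inequality $\cP\ge\PM(\cJ)$ says that $R$ is at most the ergodic saddle-point capacity at powers $(\cP,\cJ)$.

\section{Delay Short Compared to the Frame. The Probability of Outage.}\label{sec_value}

\subsection{Power Allocation within a Frame}

Suppose the transmitter keeps the ratio of its power to the interference plus noise equal to $x(t)$. It then spends $\sigma^2\expec x(T)$ on the noise, and at most $\sup_t x(t)$ for each unit of jamming power. This suggests defining, for $\kappa>0$ and $0\le r\le c(\kappa)$,
\begin{equation}\label{Pi}
\Pi(\kappa,r)=\inf\{\sigma^2\expec x(T):\ 0\le x(t)\le\kappa,\ \expec\, c_T(x(T))\ge r\}.
\end{equation}
This is water-filling with a cap. It is nonincreasing in $\kappa$, and $\Pi(\kappa,r)\le\sigma^2c^{-1}(r)$, with equality when $T$ is constant.

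Given $\kappa,\lambda>0$, put
\begin{equation}\label{xJ}
x(t)=\arg\min_{0\le\xi\le\kappa}\{\sigma^2\xi-\lambda c_t(\xi)\},\qquad J(t)=[\lambda c_t'(\kappa)-\sigma^2]_+ ,
\end{equation}
and let $r=\expec\, c_T(x(T))$ and $j=\expec J(T)$. The next proposition recasts the intra-frame solution of \cite{ulukus,aw} in the form we need. It is proved in Appendix \ref{app_static}.

\begin{prop}\label{prop_static}
(a) We have $\sigma^2\expec x(T)=\Pi(\kappa,r)$, $\lambda c_t'(x(t))\le\sigma^2+J(t)$, and $\lambda\expec[x(T)c_T'(x(T))]=\Pi(\kappa,r)+\kappa j$. Every allocation $P$ of finite mean satisfies
\begin{equation}\label{tangent}
\expec P(T)-\kappa j\ \ge\ \Pi(\kappa,r)+\lambda\,(C(P,J)-r).
\end{equation}
(b) For fixed $\kappa$, the rate $r$ is continuous and nondecreasing in $\lambda$, with limits $0$ and $c(\kappa)$. The function $\Pi(\kappa,\cdot)$ is continuous and strictly convex on $[0,c(\kappa))$.

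\noindent (c) For each $j>0$ there is a unique pair $(\kappa_j,\lambda_j)$ with $r=R$ and $\expec J(T)=j$. It is continuous in $j$, satisfies $\mu\le\kappa_j\le\mu(1+\sigma^2/j)$, and
\begin{equation}\label{envelope}
\PM(j)=\Pi(\kappa_j,R)+\kappa_j j=\min_{\kappa\ge\mu}\{\Pi(\kappa,R)+\kappa j\}.
\end{equation}
\end{prop}

A causal transmitter can only multiply the \emph{previous} interference level by $x$, as in classical closed-loop power control \cite{foschini}. By (\ref{logconvex}), fluctuations of the interference then do no harm, and only its net growth reduces the rate. Suppose the level grows by $e^{K\cE}$ over the last $uK$ of $K$ blocks, and the transmitter uses the ratio $\kappa$. The information delivered in these blocks, per symbol of the frame, is then at least
\begin{equation}\label{f}
f(u)=f_{\kappa,\cE}(u)=u\,c(\kappa e^{-\cE/u}),\qquad f(0)=0 .
\end{equation}
Appendix \ref{app_scheme} turns this observation into the following coding theorem. Throughout the paper, $u$ is the fraction of the frame that remains.

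\begin{prop}\label{prop_scheme}
Let $\kappa,\cE,\epsilon>0$, and let $r:[0,1]\to[0,c(\kappa))$ be a step function with
\begin{equation}\label{safe}
\min_{0\le u\le1}\Big\{\int_u^1r(v)dv+f_{\kappa,\cE}(u)\Big\}>R .
\end{equation}
(a) There is an integer $Q$ with the following property. For all sufficiently large $K$ and $b$ (with thresholds independent of each other), there is a code of $K$ blocks of length $b$ whose only feedback is a $Q$-bit report after each block. For every message and every sensing jammer with $\bar J<\infty$, it satisfies
\begin{equation}\label{schemebounds}
\bar P\le\int_0^1\Pi(\kappa,r(u))du+\kappa\bar J+\epsilon(1+\bar J),\qquad P_e\le(1+\bar J)e^{-K(\cE-\epsilon)} .
\end{equation}
(b) Whenever $D$ and $n/D$ are sufficiently large, there is an $(n,D)$ code satisfying (\ref{schemebounds}) with $K=n/D$.
\end{prop}

\subsection{Power Allocation between Frames}

For $0\le a\le1$ let
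\[
G(a)=\min_{\kappa\ge\mu}\{a\,\Pi(\kappa,R)+\kappa\cJ\}.
\]
By (\ref{envelope}), $G(a)=a\PM(\cJ/a)$ for $a>0$, and $G(0)=\mu\cJ$. Since $0<\Pi(\kappa,R)\le\sigma^2\mu$, the function $G$ is continuous and strictly increasing. Let $a^*$ be the largest $a\in[0,1]$ with $G(a)\le\cP$, and let $a^*=0$ if there is none.

\begin{thm}\label{thm_value}
If $D=o(n)$, then
\[
\lim_{n\to\infty}P^b_{out}(n,D)=\Big[1-\frac{\cP}{\PM(\cJ)}\Big]_+,\qquad
\lim_{n\to\infty}P^s_{out}(n,D)=1-a^* .
\]
When only the receiver has CSI, $\PM(\cJ)=\mu(\sigma^2+\cJ)$ and $a^*=\min\{1,[\cP-\mu\cJ]_+/(\mu\sigma^2)\}$.
\end{thm}

\begin{IEEEproof}
The converses are in Appendix \ref{app_value}. For achievability we may assume $D\ge\sqrt n$.

Take $\kappa>\mu$ and $R<R_1<c(\kappa)$. By (\ref{logconvex}), $f(u)\ge uc(\kappa)-\cE$. Hence the constant schedule $r\equiv R_1$ satisfies (\ref{safe}) with $\cE=(R_1-R)/2$. Using the key, run the code of Proposition \ref{prop_scheme}(b) with probability $a$, and otherwise remain silent.

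Let $\bar J_{on}$ be the jamming power given that the code is run. A blind jammer has $\bar J_{on}\le\cJ$, and a sensing jammer has $a\bar J_{on}\le\cJ$. In both cases $P_e\le1-a+o(1)$. Up to $\epsilon(1+\cJ)$, the transmitter power is at most
\[
a\,[\Pi(\kappa,R_1)+\kappa\cJ]\quad\textrm{(blind)},\qquad a\,\Pi(\kappa,R_1)+\kappa\cJ\quad\textrm{(sensing)}.
\]
Choose $\kappa$ slightly above the relevant minimizer in (\ref{envelope}), and then $R_1$ close to $R$. The code is admissible whenever $a\PM(\cJ)<\cP$, respectively $G(a)<\cP$.
\end{IEEEproof}

Thus causal feedback is worth as much as advance knowledge of a blind jammer's power. Once there is feedback, the jammer's only gain from listening is that it can skip the empty frames.

Very little of the feedback is needed. Replace it by a return link on which the receiver sends $X_i'$ and the transmitter hears $X'_i+S'_i+Z'_i$, with i.i.d. Gaussian noise $Z'_i$. The jammer chooses $S'_i$ with the same information as $S_i$, under a separate constraint $\sum_i\expec|S_i'|^2\le n\cJ'$. A sensing jammer also hears the past symbols $X'$.

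\begin{cor}\label{cor_link}
For every $\cJ'<\infty$ and $\epsilon>0$, the values in Theorem \ref{thm_value} are achieved within $\epsilon$ over this return link. The number of feedback bits does not depend on $n$, and $\frac1n\sum_i|X_i'|^2\to0$.
\end{cor}

\begin{IEEEproof}
In the preceding proof use Proposition \ref{prop_scheme}(a), with a large fixed $K$ and a rate slightly above $R$. Pause the forward link during the reports. Send each of the $KQ$ bits as $m=\lceil n^{2/3}\rceil$ repetitions of $\pm1$, multiplied by independent secret signs. The pauses take $o(n)$ slots.

Each sign is independent of the current jamming symbol and of the past. The disturbance at the output of the correlator therefore has second moment $O(n)$. By Chebyshev's inequality, some bit is wrong with probability $O(n/m^2)\to0$.

Until the first wrong bit, the system behaves as it would with ideal reports, against a jammer of the same class and no greater power. (A sensing jammer can compute the reports, simulate the return link, and stop at the first wrong bit.) Afterwards the power levels of Appendix \ref{app_scheme} remain bounded by a constant independent of $n$. Thus wrong bits add only $o(1)$ to $P_e$ and to $\bar P$.
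\end{IEEEproof}

\subsection{Some Numerical Results}\label{ss_num}

Take $h\equiv1$, $R=\log2$ and $\sigma^2=\cJ=10$, so that $\mu=1$. The first two rows below evaluate the outage formulas of \cite[Sections III-B and V]{aw}. The last two evaluate Theorem \ref{thm_value}.

\begin{center}
\begin{tabular}{l|cccc}
$\cP$ & 10 & 15 & 20 & 30\\ \hline
No feedback, minimax & 1 & 0.949 & 0.828 & 0.5\\
No feedback, mixed strategies & 0.732 & 0.598 & 0.464 & 0.25\\
Feedback, sensing jammer & 1 & 0.5 & 0 & 0\\
Feedback, blind jammer & 0.5 & 0.25 & 0 & 0
\end{tabular}
\end{center}

\section{Rates below Capacity. The Outage Exponent.}\label{sec_exp}

\subsection{The Escalating Jammer}

Call a jammer \emph{Gaussian} if $S_i=\sqrt{J_i(T_i)}\,S_i^0$, where the functions $J_i$ are deterministic with finite means and the $S_i^0$ are i.i.d. $\mathcal{CN}(0,1)$. Against such a jammer, write $P_i(t)=\expec[|X_i|^2\mid T_i=t]$.

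Fix $0\le i_0<n$, $q\in(0,1)$ and $A,y>0$. The \emph{escalating jammer} follows a given Gaussian jammer up to slot $i_0$. A later slot $i$ belongs to the epoch $k(i)=\lceil(i-i_0)/D\rceil$, and there are $m=k(n)$ epochs. The jammer draws $\tau\in\{0,\dots,m\}$ with $\Pr\{\tau\ge k\}=q^k$. In slot $i>i_0$ it sends Gaussian noise of variance
\[
Aq^{-k(i)}\,c_{T_i}'(y)/c'(y)
\]
if $k(i)\le\tau$, and it is silent otherwise. This jammer is blind, and its expected power in each slot after $i_0$ is $A$.

\begin{lemma}\label{lem_esc}
Against the escalating jammer, every admissible $(n,D)$ code satisfies
\begin{equation}\label{esc}
R(1-q^{-m}P_e)\le\frac1n\sum_{i\le i_0}C(P_i,J_i)+\frac{n-i_0}{n}\,[c(y)-yc'(y)]+c'(y)\frac{q\bar P}{A}+\frac{\log2}{n}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Condition on $\tau=m$. The jammer is then Gaussian, and the error probability is at most $q^{-m}P_e$. Let $P_i,J_i$ refer to this conditional law; for $i\le i_0$ they are unchanged. Given $T_i$, the input $X_i$ is independent of $H_i$. Fano's inequality and the Gaussian entropy bound, which remain valid with feedback, give
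\[
nR(1-q^{-m}P_e)\le\sum_iC(P_i,J_i)+\log 2 .
\]
For $i>i_0$, drop $\sigma^2$ and bound $c_t$ by its tangent at $y$:
\[
C(P_i,J_i)\le c(y)-yc'(y)+c'(y)\,q^{k(i)}\,\expec P_i(T)/A .
\]
Because of the delay, $X_i$ depends only on outputs that precede epoch $k(i)$. Its law given $\tau\ge k(i)-1$ is therefore its law given $\tau=m$. It follows that $\sum_{i>i_0}q^{k(i)-1}\expec P_i(T)\le n\bar P$, which proves (\ref{esc}).
\end{IEEEproof}

The choice $i_0=0$, $A=\cJ$, $y=q\cP/\cJ$ gives a bound valid for all $n$, $D$ and $q\in(0,1)$:
\begin{equation}\label{finite}
P^b_{out}(n,D)\ge q^{\lceil n/D\rceil}\Big(1-\frac{c(q\cP/\cJ)+n^{-1}\log2}{R}\Big).
\end{equation}
Taking $q$ small, and combining with Theorem \ref{thm_value}, we obtain the following.

\begin{cor}\label{cor_iff}
Let $D=D(n)$. For either class of jammers, the optimal probability of outage tends to zero if and only if $D=o(n)$ and $\cP\ge\PM(\cJ)$.
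\end{cor}

\subsection{Power Allocation between Round Trips}

The jammer need not start escalating at the beginning of the frame. A later attack has fewer epochs to survive, so for the same overall probability it can grow faster in each of them. Against an attack on the last fraction $u$ of the frame, the transmitter can deliver only $f(u)$ more. It must therefore have delivered $R-f(u)$ already. It also wants an even rate, since $\Pi$ is convex. These two requirements determine a schedule.

Let $\cE>0$ and $\kappa\ge\mu e^{\cE}$, so that $f(1)\ge R$. With $y=\kappa e^{-\cE/u}$,
\[
f'(u)=c(y)+\frac{\cE}{u}\,yc'(y).
\]
By (\ref{logconvex}), $f'$ is strictly increasing and $f'(1)<c(\kappa)$. It is continuous, and $f'(0+)=0$ because $\expec h<\infty$. Hence there is a unique $u_0\in(0,1]$ with
\[
f(u_0)+(1-u_0)f'(u_0)=R .
\]
Put $r_{\kappa,\cE}(u)=f'(\min\{u,u_0\})$. Then
\begin{equation}\label{tight}
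\int_u^1r_{\kappa,\cE}(v)dv+f(u)\ge R\quad\textrm{for all }u,\quad\textrm{with equality for }u\le u_0 .
\end{equation}
Define
\begin{equation}\label{Estar}
\cE^*=\sup\Big\{\cE>0:\ \kappa\cJ+\int_0^1\Pi\big(\kappa,r_{\kappa,\cE}(u)\big)du\le\cP\ \textrm{ for some }\kappa\ge\mu e^{\cE}\Big\}.
\end{equation}

\begin{thm}\label{thm_exp}
Let $\cP>\PM(\cJ)$. Then $\cE^*>0$ and
\begin{equation}\label{Ebounds}
\log\frac{\cP}{\mu(\cJ+\sigma^2)}\le\cE^*\le\log\frac{\cP}{\mu\cJ}.
\end{equation}
(I) For every $D=D(n)\ge1$ with $n/D\to\infty$,
\[
\limsup_{n\to\infty}\ -\frac Dn\log P^b_{out}(n,D)\le\cE^* .
\]
(II) For every $\cE<\cE^*$ there are $D_0,K_0$ such that $P^s_{out}(n,D)\le e^{-\cE n/D}$ whenever $D\ge D_0$ and $n/D\ge K_0$.

Consequently, if $D\to\infty$ and $n/D\to\infty$, then for both classes of jammers
\[
P_{out}(n,D)=\exp\Big\{-\frac nD\big(\cE^*+o(1)\big)\Big\}.
\]
\end{thm}

\begin{IEEEproof}
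By (\ref{envelope}) there is $\kappa>\mu$ with $\kappa\cJ+\Pi(\kappa,R)<\cP$. As $\cE\to0$ we have $f'(u)\to c(\kappa)>R$ for each $u>0$. Hence $u_0\to0$ and $\max_u r_{\kappa,\cE}(u)=f'(u_0)\to R$. This shows that $\cE^*>0$. The upper bound in (\ref{Ebounds}) follows from $\mu e^{\cE}\cJ\le\kappa\cJ\le\cP$. For the lower bound, when it is positive, take $\kappa=\mu e^{\cE}=\cP/(\cJ+\sigma^2)$ and use $\Pi\le\sigma^2\kappa$.

Part (I) is proved in Appendix \ref{app_exp}.

For (II), choose $\cE_2>\cE_1>[\cE]_+$ and $\kappa$ such that $(\kappa,\cE_2)$ is feasible in (\ref{Estar}). We perturb $r=r_{\kappa,\cE_2}$ to make all inequalities strict. Fix $v>0$ with $2v<\min\{u_0,1-v\}$, so that $r(2v)<r(1-v)$. Add a small $\delta$ to $r$ on $[v,2v]$, and subtract $\delta$ on $[1-v,1]$. By strict convexity, this strictly decreases $\int\Pi(\kappa,r(u))du$.

The integral in (\ref{tight}) is unchanged for $u\le v$, and it decreases by at most $\delta v$ elsewhere. On $[v,1]$, the difference $f_{\kappa,\cE_1}-f_{\kappa,\cE_2}$ has a positive minimum. For small $\delta$, the inequality in (\ref{tight}) therefore holds for the new schedule with $f_{\kappa,\cE_1}$.

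Finally, replace the schedule by a uniformly close step function that exceeds it by at least a positive constant. Then (\ref{safe}) holds for $(\kappa,\cE_1)$, and $\kappa\cJ+\int\Pi(\kappa,r(u))du<\cP$. Proposition \ref{prop_scheme}(b), with a small $\epsilon$, gives (II).
\end{IEEEproof}

Since $P_{out}(n,1)\le P_{out}(n,D_0)$, parts (I) and (II) together show that $P_{out}(n,1)=e^{-\Theta(n)}$ below capacity. This holds for every $\cJ>0$, however small.

Without fading, $\Pi(\kappa,r)=\sigma^2(e^r-1)$ and $f(u)=u\log(1+\kappa e^{-\cE/u})$, so (\ref{Estar}) involves only elementary functions. Consider the example of Section \ref{ss_num} with $\cP=30$. Jensen's inequality in (\ref{Estar}) gives $\kappa\le2$, and so $\log1.5\le\cE^*\le\log2$.

\section{Conclusions}\label{sec_concl}

Under average power constraints and with a secret codebook, reports of the interference level can remove the outage that CSI feedback leaves in place. They raise the capacity from zero to the ergodic saddle value, even against a jammer that hears every past symbol. Above this rate the two jammers lead to different values in general, because only the sensing jammer can avoid the empty frames.

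Below capacity, reliability is governed by the number of round trips in a frame. For long round trips the exponent is $\cE^*$, and listening does not help the jammer reduce it. The exact exponent at a fixed delay remains open.

\appendices

\section{Proof of Proposition \ref{prop_static}}\label{app_static}

(a) The function $x$ minimizes the Lagrangian of (\ref{Pi}) pointwise and meets the rate constraint with equality. Hence $\sigma^2\expec x(T)=\Pi(\kappa,r)$.

Let $N(t)=\sigma^2+J(t)$. We claim that $x(t)$ minimizes the convex function $N(t)\xi-\lambda c_t(\xi)$ over \emph{all} $\xi\ge0$. If $\lambda c'_t(\kappa)\ge\sigma^2$, then $x(t)=\kappa$, and this is a stationary point. Otherwise $N(t)=\sigma^2$ and the cap is inactive.

Thus $\lambda c_t'(x(t))\le N(t)$, with equality when $x(t)>0$. In both cases $N(t)x(t)=\sigma^2x(t)+\kappa J(t)$, which gives the stated identity. Comparing $x(t)$ with $\xi=P(t)/N(t)$ and taking expectations gives (\ref{tangent}).

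(b) We have $x(t)=\min\{\kappa,w_\lambda(t)\}$, where the uncapped minimizer $w_\lambda(t)$ is continuous and nondecreasing in $\lambda$, with limits $0$ and $\infty$. Dominated convergence gives the claims about $r$. In particular, (\ref{Pi}) has a minimizer for each $r<c(\kappa)$.

The average of the minimizers for two different rates supports strictly more than the average rate, so it can be scaled down. The same holds for any proper convex combination, which proves strict convexity. Continuity follows in the interior, and at $0$ it follows from $\Pi\le\sigma^2c^{-1}(r)$.

(c) For given $\kappa,j>0$, the equation $\expec[\lambda c_T'(\kappa)-\sigma^2]_+=j$ has a unique solution $\lambda$. This solution is continuous in $(\kappa,j)$ and increasing in $\kappa$. The resulting rate $r$ is continuous in $(\kappa,j)$. It is strictly increasing in $\kappa$, since $x(t)$ is nondecreasing and equals $\kappa$ wherever $J(t)>0$.

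As $\kappa\to0$ we have $r\le c(\kappa)\to0$. Since $c_t'(\kappa)<1/\kappa$, we have $\lambda>\kappa\sigma^2$, so $r\to\infty$ as $\kappa\to\infty$. Thus $r=R$ has a unique root $\kappa_j\ge\mu$, and it is continuous in $j$.

By (\ref{tangent}), $\PM(j)\ge\Pi(\kappa_j,R)+\kappa_jj$. Conversely, let $\kappa\ge\mu$ and let $x$ be feasible for $\Pi(\kappa,R)$. Against any $J$ of mean at most $j$, the allocation $P=x(\sigma^2+J)$ supports $R$ and costs at most $\sigma^2\expec x(T)+\kappa j$. This proves (\ref{envelope}). Taking $\kappa=\mu$ there gives $\kappa_jj\le\mu(\sigma^2+j)$.

\section{The Coding Scheme -- Proof of Proposition \ref{prop_scheme}}\label{app_scheme}

We use the inequality of Dubins and Savage \cite{dubins}. If $\zeta_i$ are martingale differences with finite conditional variances $v_i$, and $\alpha,\beta>0$, then
\begin{equation}\label{DS}
\Pr\Big\{\sum_{i\le m}\zeta_i\ge\alpha+\beta\sum_{i\le m}v_i\ \textrm{ for some }m\Big\}\le\frac1{1+\alpha\beta}.
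\end{equation}

\subsection{Encoding and reports}

Write the minimum in (\ref{safe}) as $R+5\delta$. Choose $B$ so large that the set $\mathscr{T}_0=\{t:\expec[h\mid T=t]>B\}$ satisfies $\expec[c_T(\kappa);T\in\mathscr{T}_0]\le\delta$. Slots with $T_i\in\mathscr{T}_0$ are not used.

Fix a small $\eta\le1/2$ with $1/\eta$ an integer, and let $\Gamma=\{\eta,2\eta,\dots,1/\eta\}$. For each step of $r$, take a minimizer in (\ref{Pi}) and round it up to a multiple of $\eta\kappa$. Call the result $x_u(t)$.

Partition the complement of $\mathscr{T}_0$, up to a null set, into finitely many cells $\ell$ of probabilities $\omega_\ell>0$. We require that on each cell:
\begin{itemize}
\item every $x_u$ is constant;
\item $d_t(\xi)=\xi c'_t(\xi)\in[0,1]$ varies by at most $\eta$, for each $\xi=x/\gamma$ with $x\in\{0,\eta\kappa,\dots,\kappa\}$ and $\gamma\in\Gamma$.
\end{itemize}
Let $c_\ell$ be the conditional mean of $c_T$ on cell $\ell$. Below, the constants in $O(\eta)$ depend only on $\kappa,B,\sigma^2$. Terms $o(1)$ vanish as $b\to\infty$, uniformly in $K$, in the jammer and in the past.

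The key consists of independent $\mathcal{CN}(0,1)$ symbols, one for each slot and each message. Let $U_i$ be those of the transmitted message. In block $k$ and cell $\ell$, the transmitter sends
\[
X_i=\sqrt P\,U_i,\qquad P=x_{k,\ell}\,\nu^-_{k,\ell},
\]
where $x_{k,\ell}$ is a target ratio and $\nu^-_{k,\ell}$ is the assumed level of interference plus noise. Both are specified below. We omit the indices $k,\ell$ when they are fixed.

Let $I$ be the set of slots of block $k$ with $T_i$ in cell $\ell$. The receiver computes
\[
\widehat V=\frac1{b\omega}\sum_{i\in I}\big(|Y_i|^2-h_iP\big).
\]
It reports the least $\gamma\in\Gamma$ with $(1-\eta)\gamma\nu^-\ge\widehat V+\eta\nu^-$, or $\gamma=1/\eta$ if there is none. The new level is $\nu=\gamma\nu^-$. The reports of all cells take a fixed number $Q$ of bits.

The frame starts in \emph{calm} mode, where $x_{k,\ell}$ is the value of $x_{1-k/K}$ on the cell. After the first block in which some level exceeds $K^2\sigma^2$, it switches permanently to \emph{alarm} mode, where $x_{k,\ell}=\kappa$. A \emph{phase} is either the run of calm blocks belonging to one step of $r$, or the run of all alarm blocks. The number of phases is bounded. We set $\nu^-_{k,\ell}=\sigma^2$ in the first block of a phase, and $\nu^-_{k,\ell}=\nu_{k-1,\ell}$ otherwise. All levels are at most $\sigma^2\eta^{-K}$.

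\subsection{Transmitter power}

Let $V^S=(b\omega)^{-1}\sum_I|S_i|^2$. Then
\[
\widehat V-\sigma^2-V^S=\Big[\frac1{b\omega}\sum_I\big(|H_iX_i+Z_i|^2-h_iP\big)-\sigma^2\Big]+\frac2{b\omega}\sum_I\mathrm{Re}\big[(H_iX_i+Z_i)\overline{S_i}\big].
\]
Condition on the earlier blocks, which fixes $P\le\kappa\nu^-$. The first term is a combination, with coefficients $P$, $\sqrt P$ and $1$, of three averages of centered, integrable i.i.d. variables. The second is a martingale sum with second moment at most $2(BP+\sigma^2)\expec[V^S\mid\textrm{past}]/(b\omega)$. Therefore
\[
\expec|\widehat V-\sigma^2-V^S|\le o(1)\,\expec(\sigma^2+\nu^-+V^S).
\]
The reporting rule gives $\nu\le(1+2\eta)[\widehat V]_++3\eta\nu^-$. For large $b$ it follows that
\[
\expec[\nu-\sigma^2]_+\le\expec V^S+O(\eta)\,\expec(\sigma^2+\nu^-+V^S).
\]
Let $\Delta=K^{-1}\sum_{k,\ell}\omega_\ell\,\expec[\nu_{k,\ell}-\sigma^2]_+$, which is finite. The same weighted average of $\expec V^S$ is at most $\bar J$, and that of $\expec\nu^-$ is at most $\sigma^2+\Delta$. For small $\eta$ we obtain
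\begin{equation}\label{Delta}
\Delta\le\bar J+O(\eta)(1+\bar J).
\end{equation}
By Markov's inequality, with a constant $A_\eta$ that does not depend on $K$, $b$ or the jammer,
\begin{equation}\label{markov}
\Pr\{\textrm{alarm}\}\le\frac{A_\eta(1+\bar J)}K,\qquad
\Pr\{\max_\ell\nu_{K,\ell}>\sigma^2e^{K\cE}\}\le A_\eta K(1+\bar J)e^{-K\cE}.
\end{equation}
Since $x\nu^-\le x\sigma^2+\kappa[\nu^--\sigma^2]_+$,
\[
\bar P\le\frac{\sigma^2}K\sum_k\expec\, x_{1-k/K}(T)+\kappa\sigma^2\Pr\{\textrm{alarm}\}+\kappa\Delta .
\]
The first term is at most $\int_0^1\Pi(\kappa,r(u))du+O(\eta)+O(1/K)$. With (\ref{Delta}) and (\ref{markov}), this gives the power bound in (\ref{schemebounds}) for small $\eta$ and large $K$.

\subsection{Decoding}

For a slot $i\in I$ and $\gamma\in\Gamma$, put $N=\gamma\nu^-$ and $\xi=P/N=x/\gamma$. For a candidate symbol $v$, define
\[
\imath_i(v)=\log(1+h_i\xi)+\frac{|Y_i|^2}{N+h_iP}-\frac{|Y_i-H_i\sqrt P\,v|^2}{N},\qquad
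\phi_i(v)=\log\big(\eta+(1-\eta)e^{\imath_i(v)}\big).
\]
The \emph{score} of a message is the sum of $\phi_i$ over its symbols, computed with the reported values of $\gamma$. Unused slots, and slots whose report is $1/\eta$, contribute zero. The decoder selects a message of highest score.

The function $e^{\imath_i(v)}$ is a likelihood ratio, with mean $1$ when $v\sim\mathcal{CN}(0,1)$. The same is then true of $e^{\phi_i(v)}$. The symbols of a wrong message are independent of $(T^n,H^n,Y^n)$, and these variables determine the reports. By Markov's inequality and the union bound, with $n=Kb$,
\begin{equation}\label{wrong}
\Pr\{\textrm{some wrong message scores at least }n(R+\delta)\}\le e^{-n\delta}.
\end{equation}

\subsection{The score of the transmitted message}

Let $W_i=S_i+Z_i$ and $V=(b\omega)^{-1}\sum_I|W_i|^2$. Let $\mathscr{G}_i$ be generated by everything that happened before slot $i$, together with $(T_i,S_i,Z_i)$. Given $\mathscr{G}_i$, the variables $U_i$ and $H_i$ are independent, $U_i$ is $\mathcal{CN}(0,1)$, and $H_i$ has its conditional law given $T_i$. In what follows we condition on the earlier blocks.

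First, the reported level is rarely too low. We have
\[
b\omega(\widehat V-V)=P\sum_Ih_i(|U_i|^2-1)+2\sum_I\mathrm{Re}\big[H_iX_i\overline{W_i}\big].
\]
The first term is at least $-\eta b\omega\nu^-/2$ with probability $1-o(1)$. The second is a martingale sum whose conditional variances total at most $2B\kappa\nu^-b\omega V$. Apply (\ref{DS}) to its negative, with $\alpha=\eta b\omega\nu^-/2$ and $\beta=\eta/(2B\kappa\nu^-)$. The product $\alpha\beta$ does not depend on $\nu^-$ and tends to infinity. Thus, with probability $1-o(1)$,
\begin{equation}\label{good1}
\widehat V\ge(1-\eta)V-\eta\nu^- .
\end{equation}
On this event, a report $\gamma<1/\eta$ implies $\nu\ge V$.

Next fix $\gamma\in\Gamma$. By the Cauchy--Schwarz inequality, $|Y_i|^2\le(h_iP+N)(|U_i|^2+|W_i|^2/N)$. Hence
\[
\log\eta\le\phi_i(U_i)\le\log(1+h_i\xi)+|U_i|^2 .
\]
So the second moment of $\phi_i(U_i)$ is bounded, whatever the jammer does. Using $\phi_i\ge\imath_i+\log(1-\eta)$ and computing the mean of $\imath_i$, we get
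\begin{equation}\label{drift}
\expec[\phi_i(U_i)\mid\mathscr{G}_i]\ge\log(1-\eta)+c_{T_i}(\xi)+d_{T_i}(\xi)\big(1-|W_i|^2/N\big).
\end{equation}
Call a block \emph{good} if, for every cell and every $\gamma\in\Gamma$, we have (\ref{good1}) and
\[
\big||I|-b\omega\big|\le\eta b\omega,\qquad \sum_Ic_{T_i}(\xi)\ge b\omega(c_\ell(\xi)-\eta),\qquad
\sum_I\big(\phi_i(U_i)-\expec[\phi_i(U_i)\mid\mathscr{G}_i]\big)\ge-\eta b\omega .
\]
By the law of large numbers and Chebyshev's inequality, a block is bad with conditional probability at most some $\beta_b=o(1)$.

Consider a cell of a good block, with report $\gamma<1/\eta$. Then $\sum_I|W_i|^2/N\le b\omega$. If $d$ is the infimum of $d_t(\xi)$ on the cell, then
\[
\sum_Id_{T_i}(\xi)\big(1-|W_i|^2/N\big)\ge d|I|-(d+\eta)b\omega\ge-2\eta b\omega .
\]
By (\ref{drift}), the cell contributes at least $b\omega(c_\ell(x/\gamma)-O(\eta))$ to the score. This is also true if $\gamma=1/\eta$, since then $c_\ell(x/\gamma)\le B\kappa\eta$.

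A bad block falls short of these bounds by at most $b(c(\kappa/\eta)+\log(1/\eta))$. Let $\delta'=\delta/(c(\kappa/\eta)+\log(1/\eta))$. The probability of more than $\delta'K$ bad blocks is at most $2^K\beta_b^{\delta'K}$. Outside this event,
\begin{equation}\label{score}
\frac{\textrm{score}}n\ge\frac1K\sum_{k,\ell}\omega_\ell\,c_\ell(x_{k,\ell}/\gamma_{k,\ell})-\delta-O(\eta).
\end{equation}

It remains to bound this sum. Fix a cell and a phase of $m$ blocks. The target $x$ is constant, and the product of the reports is $\nu_{end}/\sigma^2$, where $\nu_{end}$ is the last level of the phase. By (\ref{logconvex}) and Jensen's inequality,
\[
\sum_kc_\ell(x/\gamma_k)\ge m\,c_\ell\big(x(\sigma^2/\nu_{end})^{1/m}\big).
\]
In a calm phase $\nu_{end}\le K^2\sigma^2/\eta$, so the right side is at least $mc_\ell(x)-\log(K^2/\eta)$. Suppose that the alarm phase has $uK$ blocks and that $\max_\ell\nu_{K,\ell}\le\sigma^2e^{K\cE}$. For that phase the right side is at least $uKc_\ell(\kappa e^{-\cE/u})$. If there is no alarm phase, take $u=0$.

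Omitting $\mathscr{T}_0$ costs at most $\delta$ per block. The first term on the right of (\ref{score}) is therefore at least
\[
\int_u^1r(v)dv+f(u)-\delta-O\big(K^{-1}\log(K/\eta)\big).
\]
By (\ref{safe}), the score exceeds $n(R+\delta)$ for small $\eta$ and large $K$. Together with (\ref{markov}) and (\ref{wrong}), this gives
\[
P_e\le e^{-\delta bK}+2^K\beta_b^{\delta'K}+A_\eta K(1+\bar J)e^{-K\cE}.
\]
Once $b$ exceeds a constant, the first two terms are at most $e^{-K\cE}$. This proves (a).

\subsection{Delayed feedback}

Fix a large integer $L$, and put $b=\lceil D/(L-1)\rceil$ and $K'=\lfloor n/(Lb)\rfloor$. Assign blocks of length $b$ cyclically to $L$ copies of the code in (a), each with $K'$ blocks and its own key. At least $D$ slots separate consecutive blocks of one copy. The transmitter can therefore compute each report from the delayed feedback in time.

Since (\ref{safe}) is strict, the copies may use a rate slightly above $R$, which makes up for the leftover slots. Each copy faces a sensing jammer, because the jammer could simulate the other copies privately. Adding the energy bounds gives the power bound. The union bound gives $P_e\le2L(1+\bar J)e^{-K'(\cE-\epsilon)}$. Finally, $K'D/n\to1-1/L$ as $D$ and $n/D$ grow. Starting from a smaller $\epsilon$ and taking $L$ large proves (b).

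\section{The Converses in Theorem \ref{thm_value}}\label{app_value}

It suffices to treat $D=1$. A sensing jammer faces two difficulties. Its own power level may reveal information about the message, so we let it change level only about $\sqrt n$ times. Also, the transmitter reacts to the level, so the jammer must choose a level that matches the reaction it causes.

\subsection{A linear inequality between the two powers}

A \emph{test} consists of a bounded function $x(t)\ge0$, a function $J(t)\ge0$ of mean $j\in(0,\infty)$, and numbers $\kappa,\lambda,p_0>0$, such that
\begin{equation}\label{test}
\lambda c_t'(x(t))\le\sigma^2+J(t),\qquad
\lambda\,\expec\big[c_T(x(T))-x(T)c_T'(x(T))\big]=\lambda R-\kappa j-p_0 .
\end{equation}
We use two kinds of tests.
\begin{itemize}
\item By Proposition \ref{prop_static}, each $j>0$ gives a \emph{tangent test}, with $\kappa=\kappa_j$, $\lambda=\lambda_j$ and $p_0=\Pi(\kappa_j,R)$.
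\item For $0<\kappa<\mu$ and $\lambda>0$, the choices $x\equiv\kappa$, $J(t)=\lambda c_t'(\kappa)$ and $p_0=\lambda(R-c(\kappa))$ give a \emph{terminal test}.
\end{itemize}
Write $s=1-P_e$.

\begin{lemma}\label{lem_test}
Fix a test and $\epsilon>0$. The following holds for all large $n$.

\noindent (a) For every code admissible for blind jammers, the Gaussian jammer with $J_i=J$ gives $\bar P\ge(p_0+\kappa j)s-\epsilon$.

\noindent (b) For every code admissible for sensing jammers, there is a sensing jammer with $\bar J\le j$ and
\begin{equation}\label{linear}
\bar P\ge\kappa\bar J+p_0s-\epsilon .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a small $\eta\le1/2$ with $1/\eta$ an integer. Divide the frame into $K$ blocks of length $\lceil\sqrt n\rceil$, the last possibly shorter. In block $k$ the jammer sends Gaussian noise of variance $\theta_kJ(T_i)$, where $\theta_k\in\{\eta,2\eta,\dots,1\}$. Every such jammer has $\bar J\le j$, so $\bar P$ is bounded by (\ref{mix}).

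Let $e_k$ be the average of $|X_i|^2$ over block $k$. Let $\mathscr{F}_k$ be generated by the variables $\theta$, $T$ and $X$ of the first $k$ blocks. Put
\[
y_k=\expec[e_k/\theta_k-\kappa j\mid\mathscr{F}_{k-1}],\qquad
z_k=\expec[e_k-\kappa j\theta_k\mid\mathscr{F}_{k-1}]+\eta\kappa j .
\]

\emph{Choice of levels.} For (a), take $\theta_k=1$. For (b), let $p(\theta)$ be the conditional mean of $e_k$ given $\mathscr{F}_{k-1}$ when the level $\theta$ is used in block $k$. It is almost surely finite by (\ref{mix}). There are three cases.
\begin{enumerate}
\item If $p(\eta)\le\kappa j\eta$, use $\theta_k=\eta$. Then $y_k\le0\le z_k$.
\item If $p(\theta)>\kappa j\theta$ at every level, use $\theta_k=1$. Then $0<y_k\le z_k$.
\item Otherwise, let $\theta+\eta$ be the first level at which $p(\theta+\eta)\le\kappa j(\theta+\eta)$. Randomize between $\theta$ and $\theta+\eta$ so that $y_k=0$. If $\rho$ is the probability of the higher level, then
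\[
z_k=\theta y_k+\eta\rho\Big(\frac{p(\theta+\eta)}{\theta+\eta}-\kappa j\Big)+\eta\kappa j\ge0 .
\]
\end{enumerate}
In all three cases $z_k\ge[y_k]_+$.

\emph{Change of measure.} We use the usual information-spectrum argument (see, e.g., \cite{ppv}), with a heavy-tailed reference law. In block $k$, let $N_i=\sigma^2+\theta_kJ(T_i)$ and $v_i=N_i(1+h_ix(T_i))$. Define
\[
\psi(z)=-\log\big((1-\eta)e^{-z}+\eta(1+z)^{-2}\big).
\]
Then $0\le\psi(z)\le\min\{z+2\eta,\ 2\log(1+z)+\log(1/\eta)\}$. The function $(\pi v_i)^{-1}e^{-\psi(|y|^2/v_i)}$ is a density on $\mathbb{C}$. The log-likelihood ratio of the channel with respect to this density is
\[
\imath_i=\log(1+h_ix(T_i))-|S_i+Z_i|^2/N_i+\psi(|Y_i|^2/v_i).
\]
For a fixed sequence of levels, the reference outputs are independent of the message. Decoding then succeeds with probability at most $e^{-nR}$. Summing over the $\eta^{-K}$ sequences, and bounding the probabilities of the jammer's choices by $1$, gives
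\begin{equation}\label{com}
\Pr\Big\{\textrm{correct decoding and }\sum_i\imath_i\le n(R-\eta)\Big\}\le\eta^{-K}e^{-n\eta}\to0 .
\end{equation}

\emph{Concentration.} Condition on the entire past, on $\theta_k$, and on $(T_i,X_i)$. Writing $x=x(T_i)$, the mean of $|Y_i|^2/v_i$ is
\[
1-xc_{T_i}'(x)+\frac{c'_{T_i}(x)|X_i|^2}{N_i}\ \le\ 1-xc_{T_i}'(x)+\frac{|X_i|^2}{\lambda\theta_k}.
\]
Here we used (\ref{test}) and $N_i\ge\theta_k(\sigma^2+J(T_i))$. The conditional mean $\tilde\imath_i$ of $\imath_i$ is a function of $(\theta_k,T_i,X_i)$, and
\[
\tilde\imath_i\le c_{T_i}(x)-xc_{T_i}'(x)+\frac{|X_i|^2}{\lambda\theta_k}+2\eta .
\]
By (\ref{test}), the average of $\tilde\imath_i$ over block $k$ has mean at most $R+(y_k-p_0)/\lambda+2\eta$ given $\mathscr{F}_{k-1}$.

Since $\psi(z)^2$ is at most a constant times $1+z$, and $\bar P$ is bounded, we have $\sum_i\expec\,\imath_i^2=O(n)$. So the martingale $\sum_i(\imath_i-\tilde\imath_i)$ has variance $O(n)$. Centering the block sums of $\tilde\imath_i$ gives a martingale for $(\mathscr{F}_k)$. By the Cauchy--Schwarz inequality within each block, its variance is $O(n^{3/2})$.

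Let $\bar y$ and $\bar z$ be the averages of $y_k$ and $z_k$, weighted by block length. By Chebyshev's inequality, with probability $1-o(1)$ uniformly over the codes,
\[
\frac1n\sum_i\imath_i\le R+\frac{\bar y-p_0}\lambda+3\eta .
\]
Together with (\ref{com}), this gives $\Pr\{\bar y\ge p_0-4\lambda\eta\}\ge s-o(1)$.

In (a), the variable $\bar y+\kappa j$ is nonnegative and has mean $\bar P$. In (b), $\bar z\ge[\bar y]_+$ has mean $\bar P-\kappa\bar J+\eta\kappa j$. Markov's inequality, with $\eta$ small, proves both statements.
\end{IEEEproof}

\subsection{Completion of the proof}

For blind jammers, apply Lemma \ref{lem_test}(a) to the tangent test with $j=\cJ$. By (\ref{envelope}) it gives $\cP\ge\PM(\cJ)s-\epsilon$, as required.

For sensing jammers, fix $0<\epsilon<\mu$. By Proposition \ref{prop_static}, the parameters $\kappa$ and $p_0=\sigma^2\expec x(T)$ of the tangent test are continuous in $j$, and $\kappa_j\to\mu$ as $j\to\infty$. Choose $\cJ=j_0<\dots<j_L$ so that consecutive tests differ by at most $\epsilon$ in each of these two parameters, and $\kappa_{j_L}\le\mu+\epsilon$. Append a terminal test with $\kappa=\mu-\epsilon$ and with $\lambda$ so large that
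\[
p_0\ge\max\{\sigma^2\mu,\ (\cP+\epsilon)/\epsilon\}.
\]
For large $n$ and a given admissible code, Lemma \ref{lem_test}(b) provides a jammer for each test of this finite list. The first of them has $\bar J\le\cJ$.

If the last jammer also has $\bar J\le\cJ$, then (\ref{linear}) gives $s\le\epsilon$. Otherwise there are two consecutive jammers, the first with $\bar J\le\cJ$ and the second with $\bar J>\cJ$. Let $\kappa\ge\mu$ be the parameter of the first. Both satisfy
\[
\bar P\ge(\kappa-2\epsilon)\bar J+(\Pi(\kappa,R)-\epsilon)s-\epsilon .
\]
Mix them so that $\bar J=\cJ$. The mixture satisfies the same inequality, and hence
\[
\cP\ge\kappa\cJ+s\,\Pi(\kappa,R)-2\epsilon(\cJ+1)\ge G(s)-2\epsilon(\cJ+1).
\]
Since $G$ is continuous and strictly increasing, letting $\epsilon\to0$ gives $\liminf P^s_{out}\ge1-a^*$.

\section{The Converse in Theorem \ref{thm_exp}}\label{app_exp}

Let $0<\cE<\cE_1$. Suppose that, along a subsequence with $n/D\to\infty$, there are codes admissible for blind jammers with probability of outage at most $e^{-\cE_1n/D}$. We show that $\cE$ is feasible in (\ref{Estar}), which proves part (I).

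\subsection{The slope of a code}

For the $n$th code, let $F(z)$ be the supremum of $\bar P$ over blind jammers with $\bar J\le z$. This function is nonnegative and nondecreasing. It is concave by mixing and finite by (\ref{mix}), and $F(\cJ)\le\cP$. Let $\kappa_n\ge0$ be a supergradient at $\cJ$. Every blind jammer with $\bar J<\infty$ satisfies
\begin{equation}\label{slope}
\bar P\le\cP+\kappa_n(\bar J-\cJ).
\end{equation}
The silent jammer shows that $\kappa_n\le\cP/\cJ$. Passing to a subsequence, we may assume $\kappa_n\to\kappa$. Let $f=f_{\kappa,\cE}$.

\subsection{Information must arrive early}

Take any sequence of Gaussian jammers with bounded $\bar J$, and let $C_i=C(P_i,J_i)$. We claim that for every $u\in(0,1]$,
\begin{equation}\label{early}
\liminf_{n\to\infty}\ \frac1n\sum_{i\le(1-u)n}C_i\ \ge\ R-f(u).
\end{equation}
Apply Lemma \ref{lem_esc} with $i_0=\lfloor(1-u)n\rfloor$, $q=e^{-\cE/u}$ and $A=n/D$. The escalating jammer has $\bar J/A\to u$. By (\ref{slope}), $\limsup\bar P/A\le\kappa u$. Also $m\le un/D+2$, so (\ref{mix}) gives
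\[
q^{-m}P_e\le e^{2\cE/u}\,(1+\bar J/\cJ)\,e^{-(\cE_1-\cE)n/D}\to0 .
\]
By (\ref{esc}), the left side of (\ref{early}) is at least $R-u[c(y)+c'(y)(\kappa q-y)]$ for every $y>0$. Letting $y\to\kappa q$ proves the claim.

The case $u=1$ gives $f(1)\ge R$, that is, $\kappa\ge\mu e^{\cE}$. The schedule $r=r_{\kappa,\cE}$ and the point $u_0$ are therefore defined.

\subsection{The cost of sending early}

For $u\in(0,1]$, let $\lambda(u)$ be the least $\lambda$ for which the pair $(\kappa,\lambda)$ in (\ref{xJ}) has rate $r(u)$. It exists by Proposition \ref{prop_static}(b). It is nondecreasing in $u$ and constant on $[u_0,1]$.

Put $u_i=1-(i-1)/n$. Consider the Gaussian jammer whose allocation $J_i$ is given by (\ref{xJ}) for the pair $(\kappa,\lambda(u_i))$. It has $\bar J\le\lambda(1)c'(\kappa)$, so (\ref{early}) applies to it. Averaging (\ref{tangent}) over the slots gives
\begin{equation}\label{sumtangent}
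\bar P-\kappa\bar J\ \ge\ \frac1n\sum_i\Pi(\kappa,r(u_i))+\frac1n\sum_i\lambda(u_i)\big(C_i-r(u_i)\big).
\end{equation}
The last term equals
\begin{equation}\label{layer}
\int_0^{\lambda(1)}\frac1n\sum_{i:\ \lambda(u_i)>z}\big(C_i-r(u_i)\big)\,dz .
\end{equation}
Fix $z<\lambda(1)$. The set $\{u:\lambda(u)>z\}$ is an interval with endpoints $v$ and $1$, where $v\le u_0$. By the equality in (\ref{tight}), the normalized sum of $r(u_i)$ over this set tends to $R-f(v)$. By (\ref{early}), the normalized sum of $C_i$ has lower limit at least $R-f(v)$. When $v=0$, this follows by letting $u\downarrow0$ and using $C_i\ge0$.

The integrand in (\ref{layer}) thus has a nonnegative lower limit for each $z$. It is also bounded below by $-r(1)$. By Fatou's lemma, the lower limit of (\ref{layer}) is nonnegative.

By (\ref{slope}), the left side of (\ref{sumtangent}) is at most $\cP-\kappa_n\cJ+(\kappa_n-\kappa)\bar J$, which tends to $\cP-\kappa\cJ$. The first term on the right is a Riemann sum of a continuous function. We conclude that
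\[
\kappa\cJ+\int_0^1\Pi\big(\kappa,r_{\kappa,\cE}(u)\big)du\le\cP .
\]
Hence $\cE\le\cE^*$, and the proof of Theorem \ref{thm_exp} is complete.

\end{document}
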